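# Kinetic energy choice and the $d^{1/4}$ barrier in leapfrog Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a change of kinetic energy can improve the $d^{1/4}$ dimension dependence of leapfrog Hamiltonian Monte Carlo. For a Gaussian target we prove a sharp inequality between the length of the leapfrog steps and the energy error along the trajectory. It holds for every differentiable convex kinetic energy, which may couple the coordinates and depend on the target and on $d$. As a consequence, order $d^{1/4}$ gradient evaluations are necessary, even from a warm start, when the number of steps is uniformly randomized and the mean energy error is bounded. The same holds up to a logarithmic factor for reversible samplers that discard divergent trajectories. We then show that a non-convex choice can remove the dimension dependence. With a multivariate Cauchy momentum and at most one leapfrog step per iteration, the warm-start mixing time is bounded uniformly in $d$. This holds for targets that satisfy a dimension-free isoperimetric inequality and whose potential gradient is within a bounded mean square distance of that of a spherical Gaussian.

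## 1 Introduction

Hamiltonian Monte Carlo attaches a random momentum to the current position, follows a numerical solution of Hamilton's equations, and removes the discretisation bias with a Metropolis test (Neal, 2011). Much of its appeal rests on one scaling law. For a smooth product target in $d$ dimensions, a leapfrog step-size of order $d^{-1/4}$ keeps the energy error bounded, so order $d^{1/4}$ gradient evaluations produce a substantial move (Creutz, 1988; Beskos et al., 2013). With one step per iteration the cost is of order $d^{1/3}$ (Roberts and Rosenthal, 1998). Non-asymptotic $d^{1/4}$ upper bounds are given by Apers et al. (2022) and Chen et al. (2023), and lower bounds based on unfavourable starting regions by Lee et al. (2021).

All of these results take the momentum to be Gaussian. Alternatives have been proposed by Zhang et al. (2016), Lu et al. (2017) and Stoltz and Trstanova (2018), and relativistic and Student momenta are compared numerically by Silva Lafaurie et al. (2026). Livingstone et al. (2019) study the choice systematically through its effect in the tails of the target. They recommend certain convex kinetic energies, caution against heavy-tailed momenta, and leave open whether coordinatewise or isotropic forms are preferable in theory.

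Our question is whether this choice can change the exponent $1/4$. The usual expansion of the energy error cannot settle it. A general kinetic energy may couple all coordinates, vary with $d$, and have no useful derivative bounds. It can also absorb the step-size, so there is no small parameter in which to expand.

We obtain two answers. The first is that no convex kinetic energy improves the exponent on a Gaussian target, as long as the energy error is controlled along the trajectory. Proposition 1 gives the underlying inequality, which the quadratic choice attains up to a universal constant. Proposition 2 turns it into lower bounds on cost, which for one step per iteration need no condition on the energy error.

The second answer is that the multivariate Cauchy momentum, which is isotropic and heavy-tailed, reduces the exponent to zero on the same target. Proposition 3 proves this from a warm start for a class of nearly spherical targets, including some with lighter than Gaussian tails. Neither the integrator nor the acceptance rule is changed.

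The Cauchy kinetic energy is close to the logarithmic one used in microcanonical samplers (Ver Steeg and Galstyan, 2021; Robnik et al., 2025), where the ordinary leapfrog scheme is set aside in favour of a time-rescaled integrator. Dimension-free methods for perturbations of a Gaussian are well known when that Gaussian is built into the proposal (Beskos et al., 2011; Cotter et al., 2013), and the reflections of Ludkin and Sherlock (2023) follow spherical contours exactly. What is new in Proposition 3 is that the momentum distribution alone removes the dimension dependence. A barrier similar in spirit to our first result, for piecewise deterministic samplers, is given by Chevallier (2026).

### 1.1 Setup, notation and assumptions

The target and momentum densities on $\mathbb R^d$ are $\pi=e^{-U}$ and $\nu=e^{-K}$, where $U$ and $K$ are finite and continuously differentiable and $K$ is even. We set $H(x,p)=U(x)+K(p)$ and $\mu=e^{-H}$. A leapfrog step of size $\varepsilon$ is
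$$
q_k=p_k-\frac{\varepsilon}{2}\nabla U(x_k),\qquad x_{k+1}=x_k+\varepsilon\nabla K(q_k),\qquad p_{k+1}=q_k-\frac{\varepsilon}{2}\nabla U(x_{k+1}). \tag{1}
$$
This map preserves volume and is reversed by changing the sign of the momentum. We write $z_k=(x_k,p_k)$ and $H_k=H(z_k)$, and call $q_k$ the half-step momentum.

**Algorithm 1** (one iteration of Hamiltonian Monte Carlo).

1. Let $x_0$ be the current state. Independently draw $p_0\sim\nu$ and a number of steps $L\sim\Psi$.
2. Apply (1) $L$ times.
3. Return $x_L$ with probability $1\wedge e^{H_0-H_L}$, and otherwise return $x_0$.

The states of the Markov chain are $x^0,x^1,\ldots$. At equilibrium means that $z_0\sim\mu$. An initial law is $M$-warm if it is at most $M\pi$. We write $\gamma$ for $N(0,I_d)$, $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$, and use one symbol for a distribution and its density. The letters $c$ and $C$ denote positive universal constants whose values may change between appearances.

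## 2 General observations

Replacing $p$ by $p/\varepsilon$ turns (1) into a scheme with unit step-size and kinetic energy $K(\varepsilon\,\cdot)$, up to normalization. An affine change of position, with the dual linear change of momentum, turns any non-degenerate Gaussian target into $\gamma$. Both operations preserve convexity of $K$. For a Gaussian target it is therefore enough to study
$$
q_{k-1}=p_k+x_k/2,\qquad q_k=p_k-x_k/2,\qquad x_{k+1}-x_k=\nabla K(q_k). \tag{2}
$$

The source of the energy error is visible in (2). If $p_0\sim N(0,mI_d)$, then at equilibrium $q_0$ has variance $m+1/4$ in each coordinate. The quadratic kinetic energy moves the position by $q_0/m$, whereas the move $q_0/(m+1/4)$ would conserve energy exactly. With $\eta=(m+1/4)^{-1/2}$, that move is the $\gamma$-reversible autoregression
$$
x'=(1-\eta^2/2)\,x+\eta(1-\eta^2/4)^{1/2}\,\xi,\qquad \xi\sim\gamma. \tag{3}
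$$

The following heuristic motivates our results but is not used to prove them. In high dimensions $m+1/4\approx\|q_0\|^2/d$, so the ideal velocity is about $d\,q_0/\|q_0\|^2$. The particle should thus move more slowly at $q_0$ than at the shorter vector $p_0$. For an isotropic convex $K$ this is impossible, since $\|\nabla K\|$ cannot decrease with the radius. The multivariate Cauchy kinetic energy
$$
K(p)=\frac{d+1}{2}\log(1+\|p\|^2)+\text{constant} \tag{4}
$$
does have approximately the ideal gradient, and has it for all $m$ at once.

## 3 Convex kinetic energies

### 3.1 Step length and energy error

For a trajectory of $L\ge1$ steps, define the average energy error and the average squared step by
$$
\mathcal E_L=\frac1L\sum_{k=1}^L(H_k-H_0)_+,\qquad \mathcal S_L=\frac1L\sum_{k=1}^L\|x_k-x_{k-1}\|^2 ,
$$
and put
$$
R(L,\Delta)=\Delta+(d\Delta)^{1/2}+(d^2\Delta/L^2)^{1/3}.
$$

**Proposition 1.** *Let $\pi=\gamma$ and let $K$ be convex. For all $d$, $\varepsilon>0$, $L\ge1$ and $\Delta\ge1$, the following hold at equilibrium.*

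*(i) $\operatorname{pr}\{\mathcal E_L\le\Delta,\ \mathcal S_L>C\,R(L,\Delta)\}\le e^{-\Delta}$.*

*(ii) If $L^{-1}\sum_{k=1}^LE(H_k-H_0)\le\Delta$, then $E(\mathcal S_L)\le C\,R(L,\Delta)$.*

For bounded $\Delta$, the root mean square step per coordinate is therefore at most of order $d^{-1/6}$ when $L=1$, and at most of order $d^{-1/4}$ once $L\ge d^{1/4}$. By Section 2 the result holds for every non-degenerate Gaussian target, with steps measured in the Mahalanobis norm.

**Remark 1.** Part (ii) is sharp for every $L$ and every $1\le\Delta\le d$. Take $\nu=\gamma$ and $\varepsilon\le1$, and let $\cos\theta=1-\varepsilon^2/2$. Solving the linear recursion gives
$$
E(H_k-H_0)=\frac{d\varepsilon^4\sin^2(k\theta)}{32-8\varepsilon^2},\qquad E(\mathcal S_L)\ge d\varepsilon^2 .
$$
The choice $\varepsilon^2=R(L,\Delta)/(3d)$ satisfies the hypothesis of (ii) and attains its conclusion up to the constant.

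The proof compares the law of the half-step momentum with $\nu$. Long steps force the two to be far apart. We transport one towards the other, apply the tangent inequality for $K$ along this transport, and sum over the trajectory. After summation by parts, the functional Blaschke–Santaló inequality cancels the Jacobian terms. What remains is a positive contribution from each step, which must be balanced by the energy error or by two boundary terms.

### 3.2 Lower bounds on cost

To include samplers that choose the trajectory length adaptively, we use the following notion.

**Definition 1.** Consider a $\pi$-invariant sampler that draws $p_0\sim\nu$, takes at least one leapfrog step, and returns $x_\tau$. The integer $\tau$ may be zero or negative, and may depend on the trajectory and on further randomness. The sampler is *$\Delta$-guarded* if, at equilibrium and with probability at least $1-1/d$, we have $H_k-H_0\le\Delta$ for all $k$ between $0$ and $\tau$.

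Algorithm 1 becomes $\Delta$-guarded if it also rejects whenever the range of $H$ along the trajectory exceeds $\Delta$. The No-U-Turn Sampler of Hoffman and Gelman (2014), with divergence threshold $\Delta_{\max}$, is $(\Delta_{\max}+\log d)$-guarded, because its slice level exceeds $H_0$ by a standard exponential variable.

**Proposition 2.** *Let $\pi=\gamma$, let $K$ be convex, and let $\varepsilon>0$ and $\Delta\ge1$. Consider one of the following samplers.*

*(i) Algorithm 1 with $L=1$. Set $T=d^{1/3}$.*

*(ii) Algorithm 1 with $L$ uniform on $\{1,\ldots,L_{\max}\}$, tuned so that $E(H_L-H_0)\le\Delta$ at equilibrium. Set $T=(d/\Delta)^{1/4}$.*

*(iii) A $\Delta$-guarded sampler. Set $T=\{d/(\Delta+\log d)\}^{1/4}$.*

*Let $N$ be the mean number of leapfrog steps per iteration at equilibrium. Then, at equilibrium,*
$$
E\|x^1-x^0\|^2\le CNd/T. \tag{5}
$$
*If the sampler is reversible, as it is in (i) and (ii), there is a $2$-warm initial law for which $x^n$ is at total variation distance more than $1/4$ from $\pi$ whenever $nN\le cT$.*

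This covers the convex exponential power, relativistic and relativistic power families of Livingstone et al. (2019), in coordinatewise or isotropic form and with any preconditioning.

**Remark 2.** When $L>1$, the bound (5) needs some condition on the interior of the trajectory. With $\nu=\gamma$, $\varepsilon=\sqrt2$ and $L=2$, the proposal is $-x_0$ and is always accepted. This chain makes long jumps, although it does not mix.

## 4 The multivariate Cauchy kinetic energy

We now allow non-Gaussian targets, under two conditions. The first is that, for some $r\ge2$ and $B\ge1$,
$$
E_\pi\|\nabla U(x)-x\|^r\le B^r. \tag{6}
$$
When $r=2$ this bounds the Fisher information of $\pi$ relative to $\gamma$. The second is Cheeger's isoperimetric inequality: for some $\kappa\in(0,1]$ and every Borel partition $S_1,S_2,S_3$ of $\mathbb R^d$,
$$
\pi(S_3)\ge\kappa\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}. \tag{7}
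$$
The potential need not be convex or have a Lipschitz gradient.

**Proposition 3.** *There is a universal $d_0$ such that the following holds for $d\ge d_0$. Assume (6) and (7), and write $\bar B=r^{1/2}B$. Run Algorithm 1 with the kinetic energy (4), any $\varepsilon>0$, and $L$ uniform on $\{0,1\}$. For every $M$-warm initial law and $\delta\in(0,1)$, the law of $x^n$ is within total variation distance $\delta$ of $\pi$ once*
$$
n\ge C_\varepsilon\,\frac{\bar B^4}{\kappa^2}\left(\frac{\bar BM}{\kappa\delta}\right)^{4/(r-1)}\log\frac{2M}{\delta}, \tag{8}
$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

The dimension does not appear in (8). Allowing $L=0$ only makes the chain lazy.

**Remark 3.** If the assumptions hold for the law of $(x-x_*)/s$, for some centre $x_*$ and scale $s$, then (8) holds with $C_{\varepsilon/s}$ in place of $C_\varepsilon$. The algorithm uses neither $x_*$ nor $s$, and a mismatch of scale costs a factor that does not depend on $d$.

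Livingstone et al. (2019) show that a heavy-tailed momentum makes negligible moves far out in the tails of a light-tailed target. This is compatible with Proposition 3, which concerns warm starts and does not assert geometric ergodicity.

## 5 Examples

### 5.1 Gaussian priors and Lipschitz losses

Suppose that $U(x)=\|x\|^2/2+V(x)$, with $V$ convex and $\|\nabla V\|\le B$. Then (6) holds for every $r$, and (7) holds with a universal $\kappa$ (Bakry and Ledoux, 1996). Taking $r=2+\log(BM/\delta)$ in (8) shows that
$$
C_\varepsilon B^4\log^3(2BM/\delta)
$$
iterations suffice. One instance is the smoothed quantile regression in Livingstone et al. (2019), with a standard Gaussian prior, a fixed number of observations, covariate vectors of bounded norm and a growing number of coefficients.

The case $V$ constant gives a direct comparison. From a $2$-warm start on $\gamma$, the Cauchy sampler reaches distance $1/4$ after a bounded number of gradient evaluations. By Proposition 2(i), the one-step sampler with any convex kinetic energy needs at least $cd^{1/3}$ from some such start.

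### 5.2 Spherical targets with other tails

Let $U(x)=d^{1-\alpha/2}\|x\|^\alpha/\alpha$ up to a constant, with $\alpha>1$ fixed. Under $\pi$, the variable $Y=(\|x\|/\sqrt d)^\alpha$ has a gamma law with mean $1$ and variance $\alpha/d$. Both $Y^{1-1/\alpha}$ and $Y^{1/\alpha}$ lie between $1$ and $Y$, so
$$
E_\pi\|\nabla U(x)-x\|^2=d\,E\big(Y^{1-1/\alpha}-Y^{1/\alpha}\big)^2\le d\,E(Y-1)^2=\alpha .
$$
Thus (6) holds with $r=2$ and $B=\sqrt\alpha$. The target is spherically symmetric and log-concave, and $E_\pi\|x\|^2/d$ is bounded. Hence (7) holds with $\kappa$ depending only on $\alpha$ (Bobkov, 2003; Ledoux, 2004). For fixed $\varepsilon$, $M$ and $\delta$ the mixing time is bounded in $d$, although the kinetic energy has not been matched to $\alpha$.

## 6 Discussion

On a Gaussian target, and under the energy conditions of Section 3, tuning within the convex class cannot improve the dimension exponent. Outside that class, a standard momentum distribution removes the dimension dependence. This bears on the comparison between coordinatewise and isotropic forms raised by Livingstone et al. (2019). Among convex choices neither form passes the barrier. The Cauchy choice does so by using all coordinates to estimate the variance of the half-step momentum.

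The lower bounds are proved only for Gaussian targets, and so give worst-case bounds over any class that contains one. They do not cover an unguarded sampler with fixed $L>1$ whose large intermediate errors cancel at the last step. We do not know whether a convex kinetic energy can use such cancellations to mix faster.

Condition (6) is also a real restriction. For a product of identical non-Gaussian factors $B$ is at least of order $\sqrt d$, and (8) gives no improvement. The constants in (8) have not been optimized. It remains open whether some family of smooth targets imposes the $d^{1/4}$ barrier on guarded samplers for all kinetic energies, convex or not.

## A Proofs of propositions

In both appendices the step-size is absorbed into $K$ as in Section 2. For convex $K$ we use the following notation. Let $\nu_s=e^{-K_s}$ be the law of $p+\sqrt s\,Z$, where $p\sim\nu$ and $Z\sim\gamma$ are independent. This density is log-concave, and its entropy $h_s$ is finite and non-decreasing in $s$. Put
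$$
J=h_{1/4}-h_0,\qquad \Lambda(t)=J+(dt)^{1/2}+t .
$$
Given a law for $z_0$, let $D_k$ be the relative entropy of the law of $z_k$ with respect to $\mu$.

**Proof of Proposition 1.** Let $z_0$ have law $\mu$ conditioned on an event $\Omega$. By volume preservation, the density of $z_k$ with respect to $\mu$, evaluated at $z_k$, is $e^{H_k-H_0}/\mu(\Omega)$. Hence
$$
D_k=E(H_k-H_0\mid\Omega)-\log\mu(\Omega). \tag{9}
$$

We first show that
$$
\operatorname{pr}(\mathcal E_L\le\Delta)\ge e^{-\Delta}\quad\Longrightarrow\quad J\le C\,R(L,\Delta). \tag{10}
$$
Conditionally on $\mathcal E_L\le\Delta$, some integer $L'\in[L/2,L]$ has $E(H_{L'}-H_0)_+\le2\Delta$. By Markov's inequality, the event
$$
\Omega=\{\mathcal E_L\le\Delta,\ H_{L'}-H_0\le4\Delta\}
$$
has probability at least $e^{-\Delta}/2\ge e^{-2\Delta}$. Conditionally on $\Omega$, the laws of $z_0$ and $z_{L'}$ are at most $e^{6\Delta}\mu$, and (9) gives
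$$
\sum_{k=0}^{L'}D_k\le L\Delta+2\Delta(L'+1)\le4\Delta(L'+1).
$$
Lemma B4, with $L'$ steps and $t=6\Delta$, proves (10).

For (i), suppose that $\Omega=\{\mathcal E_L\le\Delta,\ \mathcal S_L>C_0R(L,\Delta)\}$ has probability greater than $e^{-\Delta}$. Then (10) applies, and conditionally on $\Omega$ we have $\sum_{k=0}^LD_k\le2\Delta(L+1)$. Lemma B2 gives
$$
E(\mathcal S_L\mid\Omega)\le C\Lambda(2\Delta)\le C\,R(L,\Delta),
$$
with $C$ independent of $C_0$. This is a contradiction when $C_0$ is large enough.

For (ii), volume preservation gives $E(e^{H_0-H_k})=1$, so $E(H_0-H_k)_+\le1$. Therefore $E(\mathcal E_L)\le2\Delta$ and $\operatorname{pr}(\mathcal E_L\le4\Delta)\ge1/2$. Applying (10) with $4\Delta$ gives $J\le C\,R(L,\Delta)$. At equilibrium $D_k=E(H_k-H_0)$, so Lemma B2 with $t=\Delta$ completes the proof. ∎

**Proof of Proposition 2.** In case (i), let $a$ be the equilibrium acceptance rate. Conditionally on acceptance, $z_0$ has density $\min\{\mu(z_0),\mu(z_1)\}/a$, so both $z_0$ and $z_1$ have laws at most $\mu/a$. Apply Lemmas B2 and B4 with $t=1-\log a$. Since $at\le1$,
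$$
E\|x^1-x^0\|^2\le Ca\,R(1,t)\le Cd^{2/3}at\le Cd^{2/3}.
$$

For the other cases we use the following observation. If $L\ge1$ and $u=L(\Delta/d)^{1/4}\le1$, then $\Delta\le d$ and
$$
L^2R(L,\Delta)\le d\,(2u^2+u^{4/3})\le3du. \tag{11}
$$
In case (ii), Cauchy–Schwarz and Proposition 1(ii) bound the expected squared jump by $CL_{\max}^2R(L_{\max},\Delta)$. It is also at most $4d$, by stationarity. Use (11) if $u=L_{\max}(\Delta/d)^{1/4}\le1$, and the bound $4d$ otherwise. Since $L_{\max}\le2N$, this proves (5).

In case (iii), put $\Delta'=\Delta+2\log d$ and $u=|\tau|(\Delta'/d)^{1/4}$. Call an iteration exceptional if the condition in Definition 1 fails, or if the event in Proposition 1(i) occurs with $\Delta'$ for some $L\le d$ in either time direction. Since $K$ is even, that proposition also applies backwards in time. An iteration is therefore exceptional with probability at most $3/d$.

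If the iteration is not exceptional and $u\le1$, then $|\tau|\le d$ and (11) gives $\|x_\tau-x_0\|^2\le Cdu$. In all other cases we use
$$
\|x_\tau-x_0\|^2\le8d+2(\|x_0\|^2-2d)_++2(\|x_\tau\|^2-2d)_+ .
$$
Both $x_0$ and $x_\tau$ have law $\gamma$, and $E_\gamma(\|x\|^2-2d)_+\le\operatorname{var}_\gamma(\|x\|^2)/(4d)=1/2$. The expected squared jump is thus at most $Cd\,E(u)+C$. This gives (5), because $N\ge\max(1,E|\tau|)$.

For the last assertion we start from a half-space, as in the condition number bound of Bou-Rabee (2026). By (5), some coordinate $i$ has $E(x^1_i-x^0_i)^2\le CN/T$. For a stationary reversible chain, the spectral theorem and the inequality $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$ give $E(x_i^n-x_i^0)^2\le CnN/T$. Hence
$$
\operatorname{pr}(x_i^n\le0\mid x_i^0>0)\le2\operatorname{pr}(0<x_i^0<0.1)+200\,CnN/T\le0.08+200\,CnN/T .
$$
This is less than $1/4$ when $nN\le cT$, whereas $\pi(x_i\le0)=1/2$. The law $\pi(\cdot\mid x_i>0)$ is $2$-warm. ∎

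**Proof of Proposition 3.** After absorbing the step-size,
$$
\nabla K(q)=\frac{(d+1)q}{\varepsilon^{-2}+\|q\|^2},
$$
and $\nu$ is the mixture of the densities $g_m$ of $N(0,mI_d)$ with $m=(\varepsilon\zeta)^{-2}$ and $\zeta\sim N(0,1)$. Let $(x',p')$ be the result of one leapfrog step from $(x,p)$, and define
$$
F_m(S\times S')=\iint1_S(x)1_{S'}(x')\min\{\pi(x)g_m(p),\pi(x')g_m(p')\}\,dx\,dp. \tag{12}
$$
This measure is symmetric, since $(x,p)\mapsto(x',-p')$ is a volume-preserving involution. A minimum of mixtures dominates the mixture of minima, so the kernel $P$ of the algorithm satisfies
$$
\int_SP(x,S^c)\,\pi(dx)\ge\tfrac12E_\zeta\{F_m(S\times S^c)\}. \tag{13}
$$

We follow the isoperimetric method of Lovász and Simonovits (1993). Put $s=\delta/(2M)$ and fix $S$ with $s<\pi(S)\le1/2$. Fix $m$ with $\eta=(m+1/4)^{-1/2}\le\min(1,\varepsilon)$, and let $Q$ be the kernel (3). Define
$$
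S_1=\{x\in S:Q(x,S^c)\le1/4\},\qquad S_2=\{x\in S^c:Q(x,S)\le1/4\},
$$
and let $S_3$ be the rest of the space. The total variation distance between the Gaussians $Q(x,\cdot)$ and $Q(y,\cdot)$ is at most $\|x-y\|/(2\eta)$. It is at least $1/2$ if $x\in S_1$ and $y\in S_2$, so $\operatorname{dist}(S_1,S_2)\ge\eta$.

Both $S_1$ and $S_2$ have probability at least $\pi(S)-\pi(S_3)$. Thus (7) gives $\pi(S_3)\ge\kappa\eta\,\pi(S)/2$. Apply Lemma B6 to $(S_3\cap S)\times S^c$ and to $(S_3\cap S^c)\times S$, and use the symmetry of $F_m$. The result is
$$
F_m(S\times S^c)\ge c\,\{\kappa\eta\,\pi(S)/2-(C\eta\bar B)^r\}.
$$

Let $\eta_*=c_1\bar B^{-1}(\kappa s/\bar B)^{1/(r-1)}$, where $c_1\le1$ is a sufficiently small universal constant. For $\eta\le\eta_*$ we have $(C\eta\bar B)^r\le\kappa\eta s/4$, and hence $F_m(S\times S^c)\ge c\kappa\eta\,\pi(S)$.

Put $\eta_0=\min(\eta_*,\varepsilon)$. The event $\eta_0/2\le\varepsilon|\zeta|\le\eta_0$ has probability at least $c\eta_0/\varepsilon$, and on it $\eta_0/3\le\eta\le\eta_0$. By (13),
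$$
\int_SP(x,S^c)\,\pi(dx)\ge\Phi\,\pi(S),\qquad\Phi=c\kappa\eta_0^2/\varepsilon .
$$
Fact (F6) of Appendix B bounds the distance after $n$ iterations by $\delta/2+M\exp(-n\Phi^2/2)$. Since $\eta_0\ge\min(1,\varepsilon)\eta_*$, this proves (8). ∎

## B Technical results

We use the following known results. The Wasserstein distance of order $a$ is $\mathcal W_a$. Hessians of convex functions are taken almost everywhere, in the sense of Alexandrov.

**(F1)** The entropy inequality: if $E_\mu(e^f)<\infty$ and $\mathrm{KL}(\lambda\mid\mu)<\infty$, then $f_+$ is $\lambda$-integrable and $E_\lambda(f)\le\mathrm{KL}(\lambda\mid\mu)+\log E_\mu(e^f)$.

**(F2)** If $X$ has a log-concave density $e^{-f}$ on $\mathbb R^d$ with entropy $h$, then $E\,e^{\beta\{f(X)-h\}}\le e^{d\beta^2}$ for $|\beta|\le1/2$. This follows from Theorem 4.1 of Fradelizi et al. (2016), whose bound is $\exp[d\{-\beta-\log(1-\beta)\}]$.

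**(F3)** If a weakly continuous curve of probability measures with finite moments solves $\partial_s\nu_s+\operatorname{div}(\nu_sw_s)=0$, then $\mathcal W_a(\nu_{s_0},\nu_{s_1})\le\int_{s_0}^{s_1}\|w_s\|_{L^a(\nu_s)}\,ds$ for $a>1$ (Ambrosio et al., 2008, Theorem 8.3.1).

**(F4)** For densities $\lambda,\lambda'$ with finite second moments, the $\mathcal W_2$-optimal map is the gradient of a convex function $\varphi$, and $\lambda=\lambda'(\nabla\varphi)\det\nabla^2\varphi$ holds $\lambda$-almost everywhere. Also, $\int g(\nabla\psi)\det\nabla^2\psi\le\int g$ for every finite convex $\psi$ and Borel $g\ge0$ (Brenier, 1991; McCann, 1997, §4).

**(F5)** If $\psi$ is even and convex with $0<\int e^{-\psi}<\infty$, and $\psi^*$ is its convex conjugate, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$ (Ball, 1986; Artstein-Avidan et al., 2004).

**(F6)** Let $P$ be lazy and reversible with an atomless invariant law $\pi$, and let $0<s<1/2$. Suppose that $\int_SP(x,S^c)\pi(dx)\ge\Phi\{\pi(S)-s\}$ whenever $s<\pi(S)\le1/2$. From an $M$-warm start, the total variation distance after $n$ steps is at most $Ms+M(1-\Phi^2/2)^n$ (Lovász and Simonovits, 1993, Corollary 1.5).

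In Lemmas B1–B4, $K$ is convex and the dynamics are (2).

**Lemma B1.** *(i) Let $0<s\le1/4$, $q=p+\sqrt s\,Z$ and $0<\beta\le1/6$. For any measurable vector field $u$ with $\|u\|\le1$,*
$$
\log E\exp\big[\beta\{u(q)\cdot Z\}^2/4\big]\le\beta(J+1)+6d\beta^2 .
$$
*(ii) For every $t\ge1$ and probability measure $\lambda\le e^t\nu_{1/4}$, there is a probability measure $\lambda'\le e^t\nu$ with $\mathcal W_2^2(\lambda,\lambda')\le C\Lambda(t)$.*

*Proof.* Write $\{u(q)\cdot Z\}^2/4=X_1+X_2+X_3+h_s-h_0$, where
$$
X_1=\{u(q)\cdot Z\}^2/4+K(p)-K_s(q),\qquad X_2=K_s(q)-h_s,\qquad X_3=h_0-K(p).
$$
The joint density of $(Z,q)$ is $\gamma(z)\nu(q-\sqrt s\,z)$, so
$$
E(e^{X_1})=\iint e^{\{u(q)\cdot z\}^2/4}\gamma(z)\nu_s(q)\,dz\,dq\le\sqrt2 .
$$
Apply Hölder's inequality with three equal exponents, then Jensen's inequality to $X_1$ and (F2) to $X_2$ and $X_3$. This gives $E\,e^{\beta(X_1+X_2+X_3)}\le2^{\beta/2}e^{6d\beta^2}$. Since $h_s-h_0\le J$, part (i) follows.

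For (ii), take
$$
\beta=\tfrac16\min\{(t/d)^{1/2},1\}. \tag{14}
$$
By (i), $\{u(q)\cdot Z\}^2/4$ is stochastically dominated by $J+1+6d\beta+X/\beta$, where $X$ is standard exponential. Its $L^t$ norm is therefore at most $C\Lambda(t)$.

Differentiating the convolution gives $\sqrt s\,\nabla K_s(q)=E(Z\mid q)$. Take $u$ to be the direction of $\nabla K_s$. Conditional Jensen then yields
$$
\|\nabla K_s\|_{L^{2t}(\nu_s)}\le C\{\Lambda(t)/s\}^{1/2}.
$$
The heat equation for $\nu_s$ is the continuity equation with $w_s=\nabla K_s/2$. By (F3), $\mathcal W_{2t}^2(\nu_{1/4},\nu)\le C\Lambda(t)$.

Disintegrate an optimal coupling into a Markov kernel from $\nu_{1/4}$ to $\nu$, and let $\lambda'$ be the image of $\lambda$ under this kernel. Then $\lambda'\le e^t\nu$ and
$$
\mathcal W_2^2(\lambda,\lambda')\le\mathcal W_{2t}^2(\lambda,\lambda')\le e\,\mathcal W_{2t}^2(\nu_{1/4},\nu)\le C\Lambda(t).\qquad∎
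$$

**Lemma B2.** *If the law of $z_0$ satisfies $\sum_{k=0}^LD_k\le(L+1)t$ for some $t\ge1$, then $E(\mathcal S_L)\le C\Lambda(t)$.*

*Proof.* Let $u$ be the direction of $\nabla K$, with $u=0$ where $\nabla K=0$. By (2),
$$
\|x_{k+1}-x_k\|=u(p_{k+1}+x_{k+1}/2)\cdot x_{k+1}+u(p_k-x_k/2)\cdot(-x_k).
$$
Under $\mu$, each term has the form in Lemma B1(i) with $s=1/4$. By (F1),
$$
E\|x_{k+1}-x_k\|^2\le C\{J+1+d\beta+(D_k+D_{k+1})/\beta\}.
$$
Average over $k$ and choose $\beta$ as in (14). ∎

The first inequality in the next lemma is a form of the functional affine isoperimetric inequality of Caglar et al. (2016). Its use here was suggested by the link between (F5) and transport inequalities found by Fathi (2018).

**Lemma B3.** *Let $\varphi$ be finite and convex, with $\det\nabla^2\varphi>0$ almost everywhere. Put $b(q)=q-\nabla\varphi(q)$ and $j=-\log\det\nabla^2\varphi$, and define*
$$
\begin{aligned}
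A_1(x,p)&=x\cdot\{b(p+x/2)-b(p-x/2)\}-\tfrac12\{j(p+x/2)+j(p-x/2)\},\\
A_2(x,p)&=x\cdot b(p+x/2)-\tfrac12\,j(p+x/2).
\end{aligned}
$$
*For every $p$ and $0<\theta\le1$, with $x\sim\gamma$,*
$$
E\,e^{A_1(x,p)/2}\le1,\qquad E\exp\{\theta A_2(x,p)-\theta^2\|b(p+x/2)\|^2/2\}\le1 .
$$

*Proof.* The function $\psi(x)=2\varphi(p+x/2)+2\varphi(p-x/2)$ is even and convex. Its gradient is $x-b(p+x/2)+b(p-x/2)$, and its Hessian is the average of the two matrices $\nabla^2\varphi(p\pm x/2)$. By concavity of $\log\det$,
$$
A_1(x,p)\le\|x\|^2-x\cdot\nabla\psi(x)+\log\det\nabla^2\psi(x).
$$
An even convex function that is not coercive is constant along some direction. The Hessian of $\psi$ is positive definite almost everywhere, so $\psi$ is coercive and $e^{-\psi}$ is integrable. Using $x\cdot\nabla\psi=\psi+\psi^*(\nabla\psi)$, then Cauchy–Schwarz, (F4) and (F5), we obtain
$$
\begin{aligned}
E\,e^{A_1/2}&\le(2\pi)^{-d/2}\int e^{-\psi/2}\big\{e^{-\psi^*(\nabla\psi)}\det\nabla^2\psi\big\}^{1/2}\\
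&\le(2\pi)^{-d/2}\Big(\int e^{-\psi}\int e^{-\psi^*}\Big)^{1/2}\le1 .
\end{aligned}
$$

For the second inequality, the map $x\mapsto x-\theta b(p+x/2)$ is the gradient of the convex function
$$
(1-\theta/2)\|x\|^2/2-\theta p\cdot x+2\theta\varphi(p+x/2).
$$
Its Jacobian matrix $(1-\theta/2)I_d+(\theta/2)\nabla^2\varphi(p+x/2)$ has determinant at least $e^{-\theta j(p+x/2)/2}$. Apply the inequality in (F4) with $g=\gamma$. ∎

**Lemma B4.** *Let $t\ge1$. Suppose that $\sum_{k=0}^LD_k\le(L+1)t$ and that the laws of $z_0$ and $z_L$ are at most $e^t\mu$. Then $J\le C\,R(L,t)$.*

*Proof.* Put $\ell=K-K_{1/4}$. We bound $\sum_{k=0}^{L-1}E\,\ell(q_k)$ from below and from above.

For the lower bound, let $\beta=\min\{J/(4d),1/2\}$ and
$$
f_1=-\ell+\beta(K-h_0)-d\beta^2,\qquad f_2=-\beta(K_{1/4}-h_{1/4})-d\beta^2 .
$$
Fact (F2), applied to $\nu$ and to $\nu_{1/4}$, shows that $\int e^{f_i}\,d\nu_{1/4}\le1$ for $i=1,2$. Since $q_k=p_k-x_k/2$, its law has relative entropy at most $D_k$ with respect to $\nu_{1/4}$. Hence $Ef_i(q_k)\le D_k$ by (F1). The identity
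$$
(1-\beta)\ell=\beta J-2d\beta^2-f_1-f_2
$$
shows that the negative part of $\ell(q_k)$ is integrable, and that
$$
E\,\ell(q_k)\ge\Gamma-4D_k,\qquad\Gamma=\min\{J^2/(8d),\,J/4\}. \tag{15}
$$

For the upper bound, let $\lambda$ be the average of $\nu_{1/4}$, the law of $q_0$ and the law of $q_{L-1}$. By (2) and the assumptions on $z_0$ and $z_L$,
$$
\nu_{1/4}/3\le\lambda\le e^t\nu_{1/4}.
$$
Take $\lambda'$ from Lemma B1(ii), and let $\nabla\varphi$ be the optimal map from $\lambda$ to $\lambda'$. Since $\lambda$ is positive, $\varphi$ is finite everywhere. Since also $\lambda'\le e^t\nu$, (F4) gives
$$
\tfrac13e^{-K_{1/4}(q)}\le e^{t-K\{\nabla\varphi(q)\}}\det\nabla^2\varphi(q)
$$
for almost every $q$. In particular Lemma B3 applies to $\varphi$, and we use its notation. Convexity of $K$ gives
$$
\nabla K(q)\cdot b(q)\ge K(q)-K\{\nabla\varphi(q)\}\ge\ell(q)+j(q)-t-\log3. \tag{16}
$$

Each $q_k$ has a density, so (16) holds at every $q_k$ almost surely. By (2) and summation by parts,
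$$
\sum_{k=0}^{L-1}\{\nabla K(q_k)\cdot b(q_k)-j(q_k)\}=A_2(-x_0,p_0)+\sum_{k=1}^{L-1}A_1(x_k,p_k)+A_2(x_L,p_L). \tag{17}
$$
Lemma B3 and (F1) give $EA_1(x_k,p_k)\le2D_k$. By the choice of $\lambda$,
$$
E\|b(q_0)\|^2+E\|b(q_{L-1})\|^2\le3\mathcal W_2^2(\lambda,\lambda')\le C\Lambda(t).
$$
The laws of $(-x_0,p_0)$ and $(x_L,p_L)$ are at most $e^t\mu$. By Lemma B3 and (F1), each boundary term in (17) therefore has expectation at most $t/\theta+C\theta\Lambda(t)$. Take $\theta=\{t/\Lambda(t)\}^{1/2}$. Combining (15)–(17) and dividing by $L$ gives
$$
\Gamma\le C_1t+C_1\{t\Lambda(t)\}^{1/2}/L \tag{18}
$$
for a universal $C_1$.

Let $C_2$ be a large universal constant. If $J\le C_2\{(dt)^{1/2}+t\}$, the lemma holds. Otherwise $\Gamma\ge2C_1t$ and $\Lambda(t)\le2J$, so (18) gives $\Gamma\le3C_1(tJ)^{1/2}/L$. The case $\Gamma=J/4$ would imply $J\le144C_1^2t$, which is impossible for large $C_2$. Hence $\Gamma=J^2/(8d)$, and $J^3\le Cd^2t/L^2$. ∎

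The last two lemmas are in the setting of Proposition 3. We write $\pi=e^{-V}\gamma$ and $G(x)=\nabla V(x)=\nabla U(x)-x$.

**Lemma B5.** *If $y=\|x\|-(d-1)^{1/2}$, then $\|y\|_{L^r(\pi)}\le r^{1/2}+B\le2\bar B$.*

*Proof.* For $a>0$, put $Y=|y|\wedge a$ and $g(y)=\operatorname{sgn}(y)Y^{r-1}$. Integration by parts with the bounded vector field $g(y)x/\|x\|$ gives
$$
E_\pi\Big[\Big\{1+\frac{(d-1)^{1/2}}{\|x\|}\Big\}\,y\,g(y)\Big]=E_\pi\Big\{g'(y)-g(y)\,\frac{G(x)\cdot x}{\|x\|}\Big\}.
$$
A cut-off at infinity can be removed because the left integrand is non-negative and the right one is integrable. The origin contributes nothing for $d\ge2$. By (6) and Hölder's inequality,
$$
\|Y\|_r^r\le(r-1)\|Y\|_r^{r-2}+B\|Y\|_r^{r-1},
$$
so $\|Y\|_r\le r^{1/2}+B$. Let $a\to\infty$. ∎

**Lemma B6.** *Let $d\ge d_0$ and $\eta=(m+1/4)^{-1/2}\le\min(1,\varepsilon)$. Let $Q$ be the kernel (3) and $F_m$ the measure (12). There is a set $\mathcal N$ with $\pi(\mathcal N)\le(C\eta\bar B)^r$ such that, for all Borel $S$ and $S'$,*
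$$
F_m(S\times S')\ge c\int_{S\setminus\mathcal N}\{Q(x,S')-1/8\}\,\pi(dx).
$$

*Proof.* Put $w=\eta^{-2}$, so that $1\le w/m\le4/3$. For a pair $(x,x')$ write
$$
v=x'-x,\qquad\rho=w\|v\|^2,\qquad p^\circ=wv+x/2 .
$$
Under $Q(x,\cdot)$ the vector $p^\circ$ has density $g_m$, so the transition density is $Q(x,x')=w^dg_m(p^\circ)$. Call the pair good if it satisfies the following conditions:

(a) $|\rho-d|\le21\sqrt d$ and $\big|\|x'\|^2-\|x\|^2\big|\le21\sqrt d$;

(b) $\eta\|G(x)\|\le1$ and $|p^\circ\cdot G(x)|\le m$;

(c) condition (b) holds with $x$ and $x'$ interchanged;

(d) $V(x')\le V(x)+1$.

We first show that $F_m$ dominates $c\,\pi(x)Q(x,x')\,dx\,dx'$ on good pairs. For $|\rho-d|\le21\sqrt d$, let $\sigma$ be the larger root of
$$
\rho\sigma^2-(d+1)\sigma+\eta^2/\varepsilon^2=0 .
$$
The constant term is at most $1$. For $d\ge d_0$ the root therefore exists, is smooth in $v$, and satisfies $|\sigma-1|\le C/\sqrt d\le1/2$.

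The vector $q=\sigma wv$ solves $\nabla K(q)=v$. All eigenvalues of $\nabla^2K(q)$ have absolute value at most $(d+1)/(\varepsilon^{-2}+\|q\|^2)=1/(\sigma w)$. So $v\mapsto q$ is injective, with absolute Jacobian at least $(\sigma w)^d$. Change variables in (12) from $p$ to $q$, restrict to the range of this map, and then change to $v$. This shows that on good pairs $F_m$ dominates the density
$$
(\sigma w)^d\min\{\pi(x)g_m(p),\pi(x')g_m(p')\}. \tag{19}
$$
Here $p=p^\circ+u$ with $u=(\sigma-1)wv+G(x)/2$, and $-p'$ is given by the same formula with $x$ and $x'$ interchanged.

Since $v\cdot p^\circ=m\|v\|^2+(\|x'\|^2-\|x\|^2)/4$,
$$
\frac{\|p\|^2-\|p^\circ\|^2}{2m}=(\sigma-1)\rho+\frac{(\sigma-1)w}{4m}\big(\|x'\|^2-\|x\|^2\big)+\frac{p^\circ\cdot G(x)}{2m}+\frac{\|u\|^2}{2m}.
$$
By (a) and (b), $\|u\|^2\le Cw$ and each of the last three terms is at most $C$. Also $d\log\sigma\ge d(\sigma-1)-C$. Therefore
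$$
\frac{\sigma^dg_m(p)}{g_m(p^\circ)}\ge\exp\{(\sigma-1)(d-\rho)-C\}\ge c .
$$
By (c), the same estimate holds at the other end of the step. So (19) is at least $c\min\{\pi(x)Q(x,x'),\pi(x')Q(x',x)\}$. Since $Q$ is $\gamma$-reversible, (d) implies
$$
\pi(x')Q(x',x)\ge e^{-1}\pi(x)Q(x,x'), \tag{20}
$$
which proves the domination.

Next we bound the probability that (b), (c) or (d) fails under $\pi(dx)Q(x,dx')$. Given $x$, the variable $p^\circ\cdot G(x)$ is $N(0,m\|G(x)\|^2)$, and a standard normal variable has $L^r$ norm at most $\sqrt r$. By Markov's inequality and (6), condition (b) fails with probability at most $(C\eta\bar B)^r$. By (20), the probability that (d) holds and (c) fails is at most $e$ times this bound.

For (d) we use the Maurey–Pisier rotation argument (Pisier, 1986). Let $f=e^{-V/r}$, so that $\pi=f^r\gamma$ and $\|\nabla f\|_{L^r(\gamma)}\le B/r$. Write (3) as $x'=x\cos\theta+\xi\sin\theta$, where $0<\theta\le2\eta$. If $x\sim\gamma$, then at each point of the arc from $x$ to $x'$ the position and velocity are independent standard Gaussians. Minkowski's inequality gives
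$$
\big\{E_{\gamma\otimes Q}|f(x')-f(x)|^r\big\}^{1/r}\le2\eta\sqrt r\,B/r .
$$
When (d) fails, $f(x)-f(x')\ge(1-e^{-1/r})f(x)\ge f(x)/(2r)$. The probability of this failure under $\pi\otimes Q$ is therefore at most
$$
(2r)^rE_{\gamma\otimes Q}|f(x')-f(x)|^r\le(4\eta\bar B)^r .
$$
By Markov's inequality, outside a set of $x$ of probability at most $(C\eta\bar B)^r$, conditions (b)–(d) all hold with $Q(x,\cdot)$-probability at least $15/16$.

It remains to treat (a). By Lemma B5, $\eta|y|\le1/4$ outside a set of probability at most $(8\eta\bar B)^r$. For such $x$ and $d\ge d_0$,
$$
\eta^2\big|\|x\|^2-d\big|\le\eta^2(1+2\sqrt d\,|y|+y^2)\le\sqrt d,\qquad\eta^2\|x\|^2\le2d .
$$
Under $Q(x,\cdot)$, the variables $\rho-d$ and $\|x'\|^2-\|x\|^2$ have means
$$
\eta^2(\|x\|^2-d)/4,\qquad\eta^2(1-\eta^2/4)(d-\|x\|^2),
$$
both at most $\sqrt d$ in absolute value. Their variances are at most $2d+\eta^2\|x\|^2\le4d$ and $2d+4\eta^2\|x\|^2\le10d$. By Chebyshev's inequality, (a) fails with probability at most $14/400<1/16$.

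Let $\mathcal N$ be the union of the two exceptional sets. For $x\notin\mathcal N$, the pair $(x,x')$ is good with $Q(x,\cdot)$-probability at least $7/8$. Together with the domination on good pairs, this proves the lemma. ∎
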